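# Learn to Match with Foresight: A Regret Dichotomy for Dynamically Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov matching markets in which a match changes the future states of its participants, and agents leave the platform whenever they can do better on their own over the remaining horizon. Min et al. (2022) left the learning of dynamically stable matchings as an open problem. We prove a dichotomy that holds for every finite transition law and every family of blocking coalitions. If stable outcomes exist for all utilities, then $K$ episodes cost $\tilde O(\sqrt K)$ regret in both stability and welfare. Otherwise the minimax regret is $\tilde\Theta(K^{2/3})$ at all sufficiently long horizons, even when the transitions are known and a stable outcome is promised to exist. One algorithm attains both rates without knowing which applies. In two-sided markets, stability against pairs always falls in the first case, and it can be learned in polynomial time with linear function approximation. In complete two-sided markets with anonymous dynamics and at least four agents per side, stability against all groups falls in the first case exactly when matches have no effect on the future.

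## 1 Introduction

A platform that matches workers with firms, or drivers with riders, must learn what its users want while giving them no reason to leave. Jagadeesan et al. (2021) showed how to do both in a static market with transfers, by computing a stable outcome for optimistic estimates of the utilities. Min et al. (2022) carried this principle to Markov matching markets and obtained $\tilde O(\sqrt K)$ regret in welfare and stability. In their model the matching does not affect the transitions, and the agents are myopic. They posed the learning of *dynamically stable* matchings as an open problem.

We remove both restrictions. Each agent has a state whose evolution depends on its partner. At any step, a coalition from a given family may leave and match among itself until the end of the episode. A policy is dynamically stable if no such coalition ever gains by leaving.

Ride-hailing shows why this matters. A trip moves a driver to a new location, so a well-paid trip can be a bad one. A driver and a commuter may prefer a standing private arrangement, and a group of drivers and riders may prefer to start a cooperative.

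Three difficulties arise. First, the joint state space is exponential in the number of agents. Second, a stable outcome need not exist, and it can fail to exist for the optimistic estimates even when it exists for the true market. Third, the correct payments can depend on arrangements that the platform would never use.

We show that the last two difficulties occur together. Call the dynamics *balanced* if a dynamically stable policy exists for every choice of utilities. Our contributions are as follows.

- **A dichotomy.** One algorithm has $\tilde O(\sqrt K)$ regret for balanced dynamics and $\tilde O(K^{2/3})$ regret for all dynamics, with polynomial dependence on the number of agents (Theorem 5.1). For every unbalanced transition law, $\Omega(K^{2/3})$ is unavoidable, even on markets that have a stable policy (Theorem 5.2).
- **Pairs are always learnable at the square-root rate.** In two-sided markets, pairwise dynamic stability and optimal welfare can be learned together for all dynamics. More generally, an integrality gap decides which blocking families have this property (Theorem 5.4). With linear features, pairwise stability is learnable in polynomial time (Theorem 6.2).
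- **Groups almost never are.** For anonymous dynamics, any effect of matches on future states, however small, raises the regret of group stability to $K^{2/3}$ (Theorem 5.5).

## 2 Related Work

Bandit learning in matching markets goes back to Das and Kamenica (2005) and Liu, Mania and Jordan (2020); see Lin et al. (2026) for recent contextual results. The closest works are Jagadeesan et al. (2021), whose Subset Instability we extend, and Min et al. (2022). Erginbas et al. (2022) also combine optimism with equilibrium prices. All of these ask for stability within a single round. Zong et al. (2026) study matching with temporally extended feedback empirically.

Our solution concept comes from economics. For pairs, it is a transferable-utility, stochastic version of the dynamic stability of Kadam and Kotowski (2018). For all coalitions, it is a version of the recursive core (Becker and Chakrabarti, 1995; Damiano and Lam, 2005; Chen and Tian, 2021). Corblet et al. (2025) study competitive equilibria when matches change agents' states. Other notions let deviators remain in the market and form conjectures about its reaction (Kotowski, 2019; Kurino, 2020; Doval, 2022). We do not treat those. Our existence criterion is that of Bondareva (1963) and Shapley (1967), and its link to integrality gaps is classical (Kaneko and Wooders, 1982; Bachrach et al., 2018).

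The exponent $2/3$ is familiar from partial monitoring (Bartók et al., 2014) and from learning VCG prices (Kandasamy et al., 2020; Qiu et al., 2022). Tran et al. (2024) use two games with parallel, disjoint cores to show that exact core points cannot always be learned. Our lower bound combines these two ideas. Its new step is to build such a pair, with costly information, from an arbitrary failure of existence. Our algorithms borrow the explore-or-exploit test of Kearns and Singh (2002) and the least-squares value iteration of Jin et al. (2020).

## 3 Preliminaries

### 3.1 Markov Matching Markets with Endogenous States

Let $N$ be a set of $n$ agents, and let a graph $\Gamma$ on $N$ list the pairs that can be matched. The market is *two-sided* if $\Gamma$ is bipartite, with sides $I$ and $J$. There are finite sets $\mathcal C$ of contexts, $\mathcal X$ of individual states and $\Upsilon$ of planner's actions. A market state is $s=(C,(x_a)_{a\in N})$.

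A *unit* $m$ is a single agent or an edge of $\Gamma$. A *matching* $X$ on $S\subseteq N$ partitions $S$ into units and assigns each unit an action $e\in\Upsilon$, such as a route or a task. The *situation* of a unit is $z=(C,m,x_m,e)$. We write $z_a$ for the situation of the unit containing $a$. The set $\mathcal Z$ of situations has at most $n^2|\mathcal C||\mathcal X|^2|\Upsilon|$ elements.

**Definition 3.1 (Market).** A market with horizon $H$ is a pair $M=(P,u)$. At step $h$, agent $a$ receives utility $u_{h,a}(z_a)\in[0,1]$. The dynamics $P$ then draw $C'\sim P(\cdot\mid C)$ and, for each unit, $x_m'\sim P(\cdot\mid z)$. These draws are independent.

Time dependence can be stored in the context. Unlike in Min et al. (2022), the planner's actions act on the units and the common context is exogenous.

### 3.2 A Reinforcement Learning Approach to Dynamic Stability

**Policies.** A policy $\pi=(\sigma,\tau)$ consists of a matching rule $\sigma_h(\cdot\mid s)$ and transfers $\tau_h(s,X,s')\in\mathbb R^N$. Transfers are settled at the end of each step and sum to zero. The continuation payoff of agent $a$ is
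$$U_{h,a}(s)=\mathbb E^\pi\Big[\sum_{l=h}^H(u_{l,a}+\tau_{l,a})\;\Big|\;s_h=s\Big].$$
For $p\in\mathbb R^N$, write $p^S=\sum_{a\in S}p_a$. The welfare $U_h^N(s)$ does not depend on $\tau$, and we denote it by $V_h^\sigma(s;M)$.

**Outside Options.** Let $v_h^S(s)$ be the largest expected total utility that $S$ can collect from step $h$ on by matching within itself. This is the optimal value of a Markov decision process with state $(C,x_S)$. In particular, $v_h^N$ is the optimal welfare.

**Blocking Coalitions.** Fix a family $\mathcal B$ of nonempty coalitions that contains all singletons. The main examples are $\mathcal B_{\rm pair}$, the family of units, and $\mathcal B_{\rm all}$, the family of all coalitions. A coalition that leaves keeps a fraction $\gamma\in(0,1]$ of its value. The main case is $\gamma=1$, and smaller values model a cost of leaving. A *packing* is a possibly empty collection of disjoint members of $\mathcal B$.

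**Definition 3.2 (Dynamic Subset Instability).** For $w\in\mathbb R^{\mathcal B}$ and $p\in\mathbb R^N$, let
$$\mathrm{SI}(w,p)=\max_{\text{packings }\mathcal F}\sum_{S\in\mathcal F}(\gamma w^S-p^S),\qquad D(\pi;s_1)=\mathbb E^\pi\sum_{h=1}^H\mathrm{SI}\big(v_h(s_h),U_h(s_h)\big).$$
The policy $\pi$ is *dynamically stable from $s_1$* if $D(\pi;s_1)=0$.

For $H=1$, $\gamma=1$ and $\mathcal B_{\rm pair}$, this is the Subset Instability of Jagadeesan et al. (2021).

**Regret.** The planner does not know $M$. In episode $k$ it sees an arbitrary initial state $s_1^k$ and runs a policy $\pi_k=(\sigma_k,\tau_k)$. It observes the states, and each agent's utility plus independent 1-subgaussian noise. The lower bounds use standard Gaussian noise. The stability regret and the welfare regret are
$$R(K)=\sum_{k=1}^K\Big[D(\pi_k;s_1^k)-\inf_\pi D(\pi;s_1^k)\Big],\qquad R^{\rm sw}(K)=\sum_{k=1}^K\big[v_1^N(s_1^k)-V_1^{\sigma_k}(s_1^k;M)\big].$$
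When stable policies exist, $R(K)$ is the total instability.

**Definition 3.3 (Balanced dynamics).** Given $\mathcal B$ and $\gamma$, the dynamics $P$ are *$H$-balanced* if every market $(P,u)$ with horizon $H$ has a dynamically stable policy from every state.

## 4 Method: Optimism with a Fallback

### 4.1 Transfers from Target Payoffs

We specify the continuation payoffs we want and let the transfers deliver them. Take targets $p_h(s)\in\mathbb R^N$ with $p_{H+1}=0$, and utility estimates $\hat u_{h,a}(s,X)$. Define
$$\tau_{h,a}=t_{h,a}-\frac1n\,t_h^N,\qquad t_{h,a}=p_{h,a}(s)-p_{h+1,a}(s')-\hat u_{h,a}(s,X).\tag{1}$$
This is a budget-balanced form of potential-based shaping (Ng et al., 1999) and of the payoff distribution procedures of dynamic cooperative games (Petrosjan and Zaccour, 2003).

**Lemma 4.1 (Proof in D.1).** For any rule $\sigma$ and any market $(P,u)$, the transfers (1) give
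$$U_{h,a}(s)-p_{h,a}(s)=\mathbb E^\sigma_P\Big[\sum_{l\ge h}(u_{l,a}-\hat u_{l,a})\;\Big|\;s_h=s\Big]+\frac{V_h^\sigma(s;P,\hat u)-p_h^N(s)}{n}.$$

### 4.2 When Stable Targets Exist

Let $\Lambda=\{\lambda\in\mathbb R_{\ge0}^{\mathcal B}:\sum_{S\ni a}\lambda_S=1\text{ for all }a\}$ be the polytope of fractional partitions. By linear programming duality,
$$\nu^*(w):=\max_{\lambda\in\Lambda}\sum_S\lambda_Sw^S=\min\{p^N:p^S\ge w^S\text{ for all }S\in\mathcal B\}.\tag{2}$$
Hence the inequality
$$\gamma\,\nu^*(v_h(s))\le v_h^N(s)\tag{3}$$
holds exactly when there is a *stabilizing vector* $p$, meaning that $p^N=v_h^N(s)$ and $p^S\ge\gamma v_h^S(s)$ for all $S\in\mathcal B$.

**Proposition 4.2 (Proof in B.2).**

(a) If (3) holds at $(1,s_1)$ and at every $(h,s)$ with $h\ge2$, then some policy is dynamically stable from $s_1$.

(b) $P$ is $H$-balanced if and only if (3) holds for all nonnegative utilities, all $h\le H$ and all $s$.

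### 4.3 A Meta Algorithm

Given widths $b_h:\mathcal Z\to[0,1]$, call two markets *$b$-close* if the following holds for all $h$ and $z$. Their utilities at $z$ differ by at most $b_h(z)$ for each member of the unit, and their laws of $(C',x_m')$ given $z$ differ by at most $b_h(z)$ in total variation.

**Assumption 4.3 (Confidence sets).** Before episode $k$, the planner has widths $b^k$ and a nonempty set $\mathcal M_k$ of pairwise $b^k$-close markets. They satisfy $\Pr(M\notin\mathcal M_k)\le1/K$ and, along every run, $\sum_{k,h,a}b_h^k(z_{h,a}^k)^2\le\Psi$.

Any estimation method with these properties can be used, and one always exists.

**Lemma 4.4 (Proof in D.2).** Assumption 4.3 can be met for all markets with $\Psi=\tilde O(H|\mathcal Z||\mathcal C||\mathcal X|^2)$.

Put $G=nH+1$ and $\xi=(G^2\Psi/K)^{1/3}$. Let $\ell(w,t)=\min\{\mathrm{SI}(w,p):p^N=t\}$ be the least instability attainable with total payoff $t$. For a market $M'=(P',u')$ with coalition values $v'$, define in episode $k$
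$$\Omega_h(s)=\max_\sigma\mathbb E_{P'}^\sigma\Big[\sum_{l\ge h}\sum_ab_l^k(z_{l,a})\;\Big|\;s_h=s\Big],$$
$$\Phi_{M'}(\sigma)=\mathbb E_{P'}^\sigma\Big[\sum_h\ell\big(v_h'(s_h),V_h^\sigma(s_h;M')\big)\;\Big|\;s_1=s_1^k\Big].$$

> **Algorithm 1 (Farsighted Matching).** In episode $k$, use the first branch that applies.
>
> 1. *Optimism.* Suppose that, for some $M'=(P',u')\in\mathcal M_k$, the inflated market $(P',u'+Gb^k)$ satisfies (3) at every step and state. Run the rule that maximizes its welfare from every step and state. Use the transfers (1), with its stabilizing vectors as targets and $\hat u=u'$.
> 2. *Exploration.* Otherwise pick any $M'=(P',u')\in\mathcal M_k$. If $\Omega_1(s_1^k)>\xi$, run a rule attaining $\Omega_1(s_1^k)$, with no transfers.
> 3. *Plug-in.* Otherwise run a rule $\sigma$ minimizing $\Phi_{M'}$. Use the transfers (1), with targets attaining $\ell(v'_h(s),V_h^\sigma(s;M'))$ and $\hat u=u'$.

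Algorithm 1 plans over joint states, so it is not computationally efficient. Section 6 gives a polynomial-time algorithm for pairs.

## 5 Theoretical Results

### 5.1 The Dichotomy

**Theorem 5.1 (Upper Bounds; proof in C.1).** Under Assumption 4.3, Algorithm 1 has the following guarantees.

(a) If $P$ is $H$-balanced, both $\mathbb E R(K)$ and $\mathbb E R^{\rm sw}(K)$ are at most $2G^2H(1+\sqrt{G\Psi K})$.

(b) For every market,
$$\mathbb E R(K)\le2G^2H(1+\sqrt{G\Psi K})+7G^2H(G^2\Psi)^{1/3}K^{2/3}.$$

A spanning forest of $\Gamma$ consists of a spanning tree in each component. Let $\Delta\le n-1$ be the smallest maximum degree of such a forest. For a complete two-sided market with $|I|=|J|\ge2$, we have $\Delta=2$.

**Theorem 5.2 (Lower Bound; proof in C.2).** Suppose $P$ is not $L$-balanced. There are a state $s_1$ and a constant $c=c(\Gamma,P,\mathcal B,\gamma)>0$ with the following property. For all $H\ge L+\Delta$, all $K$ and every algorithm, even one that knows $P$, some market $(P,u)$ has a dynamically stable policy from $s_1$ and yet, with all episodes starting at $s_1$,
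$$\mathbb E R(K)\ge cK^{2/3}.$$
Moreover, suppose the algorithm has $\mathbb E R^{\rm sw}(K)\le\rho$ for all $u$, where $\rho\ge1$. Then $\mathbb E R(K)\ge cK/\sqrt\rho$ on some such market.

Thus, for unbalanced dynamics, any method that keeps welfare regret at $\tilde O(\sqrt K)$ incurs $\tilde\Omega(K^{3/4})$ instability. The two guarantees of Min et al. (2022) cannot be extended to these markets together.

**Corollary 5.3 (Dichotomy).** For every $(\Gamma,P,\mathcal B,\gamma)$, exactly one of the following holds.

1. $P$ is $H$-balanced for all $H$, and the minimax regret over utilities is $\tilde O(\sqrt K)$ for every $H$.
2. The minimax regret over utilities is $\tilde\Theta(K^{2/3})$ for all sufficiently large $H$.

This is true whether or not $P$ is known. The rate $\sqrt K$ is also tight when $\gamma=1$ and $\mathcal B$ contains an edge of $\Gamma$ (Remark C.3).

### 5.2 Which Markets Are Balanced

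Let $\nu(w)$ be the largest weight of a partition of $N$ into members of $\mathcal B$. The integrality gap of $\mathcal B$ is $\kappa(\mathcal B)=\sup_{w\ge0,\,w\ne0}\nu^*(w)/\nu(w)$.

**Theorem 5.4 (A Sharp Threshold; proof in C.3).** If $\gamma\kappa(\mathcal B)\le1$, then all dynamics are $H$-balanced for all $H$. If $\gamma\kappa(\mathcal B)>1$ and the members of $\mathcal B$ are connected in $\Gamma$, then some deterministic dynamics are not $(n+1)$-balanced.

In a two-sided market, $\kappa(\mathcal B_{\rm pair})=1$. So *pairwise dynamic stability and optimal welfare can be learned together at rate $\tilde O(\sqrt K)$, whatever the dynamics*. The same holds for coalitions of size at most $q$ when $\gamma\le1/q$ (Appendix B.1).

For arbitrary groups the answer is different. Call $P$ *anonymous* if $P(\cdot\mid z)$ depends on the members of the unit only through their sides and states. Utilities may still depend on identities. Call $P$ *inert* if $P(\cdot\mid z)=\bigotimes_{a\in m}P_a(\cdot\mid C,x_a)$ for some kernels $P_a$, so that partners and actions do not affect the future.

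**Theorem 5.5 (Group Stability; proof in C.4).** Let $\Gamma$ be complete bipartite with $|I|,|J|\ge4$. Let $\mathcal B=\mathcal B_{\rm all}$ and $\gamma=1$, and let $P$ be anonymous. If $P$ is inert, it is $H$-balanced for all $H$. Otherwise it is not $2$-balanced.

In particular, when $|I|=|J|$ and $H\ge4$, the minimax regret is $\tilde\Theta(\sqrt K)$ for inert dynamics and $\tilde\Theta(K^{2/3})$ for all others.

Inertness is the counterpart of the assumption in Min et al. (2022) that matchings do not affect transitions. For group stability, it is exactly the boundary of square-root regret.

## 6 Case Study: Pairwise Stability with Linear Features

### 6.1 Model Assumptions

Consider a two-sided market with $\mathcal B=\mathcal B_{\rm pair}$ and $\gamma=1$. The sets $\mathcal C$ and $\mathcal X$ may now be infinite. For $S\in\mathcal B_{\rm pair}$, write $y=(C,x_S)$ and call a matching $o$ on $S$ an *option*. A pair's options include staying apart for a step.

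**Assumption 6.1.** There are known features $\phi=\phi(S,y,o)\in\mathbb R^d$ with $\|\phi\|_2\le1$. The next value of $y$ has law $\langle\phi,\mu(\cdot)\rangle$, where $\mu$ is an unknown vector of signed measures on $\mathcal C\times(\mathcal X\sqcup\mathcal X^2)$. The members of $S$ in $I$ and $J$ have utilities $\langle\phi,\theta_h^I\rangle$ and $\langle\phi,\theta_h^J\rangle$, each of which is zero if that member is absent. The vectors $\theta_h^I$, $\theta_h^J$ and $\int f\,d\mu$, for $|f|\le1$, have norm at most $\sqrt d$.

Linearity is required only of single agents and pairs, not of the joint process.

### 6.2 Algorithms

The planner stores one record for each step $h$ of each past episode $t$. It contains a feature $\phi_h^t$, two observed utilities (zero for an absent member) and a next state $\tilde y_h^t$. Let $\Sigma_h=\mathrm{Id}+\sum_{t<k}\phi_h^t\phi_h^{t\top}$, and let $\hat\theta_h^I,\hat\theta_h^J$ be the corresponding ridge estimates. Starting from $\bar v_{H+1}^S=0$, define
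$$\hat w_h^S=\Sigma_h^{-1}\sum_{t<k}\phi_h^t\,\bar v_{h+1}^S(\tilde y_h^t),$$
$$\bar Q_h^S(y,o)=\Big(\langle\phi,\hat\theta_h^I+\hat\theta_h^J+\hat w_h^S\rangle+3\beta\|\phi\|_{\Sigma_h^{-1}}\Big)_{[0,2H]},\qquad\bar v_h^S(y)=\max_o\bar Q_h^S(y,o).$$
We set $\bar v_h^S(y)=0$ if $y$ does not list exactly $|S|$ individual states.

> **Algorithm 2 (Optimistic Partnerships).** At step $h$, in state $s$:
>
> 1. Solve the assignment problem with weights $\bar v_h^S(C,x_S)$, using a fixed tie-breaking rule. This gives an optimal partition $\mathcal F$ and an optimal dual vector $p_h(s)$ in (2).
> 2. Let each $S\in\mathcal F$ play an option maximizing $\bar Q_h^S$.
> 3. Settle the transfers (1), where $\hat u$ is the ridge prediction truncated to $[0,1]$.
> 4. Store the record of the block of $\mathcal F$ with the largest $\|\phi\|_{\Sigma_h^{-1}}$.

Prices are needed only at visited states. Each episode therefore takes time polynomial in $n,d,H,K$ and $|\Upsilon|$.

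### 6.3 Theoretical Results

**Theorem 6.2 (Proof in C.5).** Let $\iota=\log(2ndHK)$ and $\beta=c_0dH\sqrt\iota$, for a large absolute constant $c_0$. Under Assumption 6.1, Algorithm 2 satisfies
$$\mathbb E\sum_{k=1}^KD(\pi_k;s_1^k)=O\big(n\,d^{3/2}H^3\,\iota\sqrt K\big).$$

The dependence on $n$ and $K$ matches the bound of Min et al. (2022) for myopic stability. Algorithm 2 does not aim at the unrestricted welfare optimum. Its instability bounds its welfare loss against the best division of the market into long-term partnerships.

## 7 Proof Sketch

### 7.1 Proof Sketch of Theorem 5.1

The inflated market overestimates every outside option. If it satisfies (3), its own welfare pays for all these overestimates. By Lemma 4.1, the true shortfall then involves only the widths along the path being played, which sum to $\tilde O(\sqrt K)$. If (3) fails, the planner spends $\tilde O(\xi^{-2})$ episodes making all outside options accurate to order $\xi$. Balancing $\xi^{-2}$ against $\xi K$ gives $K^{2/3}$.

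### 7.2 Proof Sketch of Theorem 5.2

Suppose that $\{i,i',j\}$, $\{i,j'\}$ and $\{i',j'\}$ can run mutually exclusive projects worth $1$, $\theta$ and $1-\theta$. Stability forces the first project and forces $i$ to receive exactly $\theta$. But $\theta$ is observed only by running an inferior project.

We produce this effect from an arbitrary violation of (3). We append a few steps that reward neighbors in a spanning forest for meeting. These rewards help the whole market more than any violating fractional partition, and we raise them until (3) holds with equality. Some coalition $T$ whose payoff is now pinned down separates two neighbors $a$ and $a'$. We then move $\pm\varepsilon$ of utility from $a'$ to $a$ in the event that they fail to meet. This preserves existence and changes what $T$ must be paid, but it can be observed only at a fixed loss of welfare.

## 8 Conclusion

The cost of learning a dynamically stable matching is decided by an existence question. Square-root regret is attainable when the dynamics admit stable outcomes for all utilities, and the exponent is $2/3$ otherwise. We have not optimized the polynomial factors, and the lower bound leaves out the first $\Delta$ unbalanced horizons. Stability notions in which deviators return to the market remain open.

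## A Clarification of Notation

The notation $\tilde O$ hides logarithmic factors. When only $K$ is displayed, all other parameters are fixed. We write $(\cdot)_{[a,b]}$ for truncation, $x^+=\max(x,0)$ and $\|x\|_A=(x^\top Ax)^{1/2}$. A coalition *splits* an edge if it contains exactly one endpoint. We omit the argument $s$ when it is clear.

## B Supplementary Information on Stability

### B.1 Basic Facts

The following properties are immediate from Definition 3.2.

- **(S1)** $\mathrm{SI}(w,p')\le\mathrm{SI}(w,p)+\sum_a(p_a-p'_a)^+$. In particular, $\ell(w,t)$ is 1-Lipschitz in $t$.
- **(S2)** $\mathrm{SI}$ is nondecreasing in $w$, and $|\mathrm{SI}(w,p)-\mathrm{SI}(w',p)|\le\max_{\mathcal F}\sum_{S\in\mathcal F}|w^S-w'^S|$.
- **(S3)** If utilities lie in $[0,1]$ and $p\ge0$, then $0\le\mathrm{SI}(v_h,p)\le nH$. Hence $0\le\ell(v_h,t)\le nH$ for $t\ge0$.

For bipartite $\Gamma$ and $\mathcal B_{\rm pair}$, the polytope $\Lambda$ is the bipartite matching polytope, with the singletons as slack variables. Its vertices are integral, so $\nu^*=\nu$ (Shapley and Shubik, 1971).

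If all members of $\mathcal B$ have size at most $q$, then $\kappa(\mathcal B)\le q$. Indeed, build a partition by repeatedly choosing a heaviest set disjoint from those already chosen. Give each member of a chosen set $S$ the price $w^S$. Every $T\in\mathcal B$ meets a chosen set at least as heavy, so $p^T\ge w^T$. Also $p^N\le q\nu(w)$, and (2) gives the claim.

### B.2 Proof of Proposition 4.2

(a) Use a welfare-maximizing rule and the transfers (1), with $\hat u=u$ and stabilizing vectors as targets. Lemma 4.1 gives $U_h=p_h$, so $D=0$.

(b) Sufficiency follows from (a). For necessity, (3) is invariant under scaling, so take utilities in $[0,1]$. Move the utilities of steps $h,\dots,H$ to the start and pad with zeros. The step-1 coalition values of this market are $v_h(s)$. A policy that is stable from $s$ has $U_1^S\ge\gamma v_h^S(s)$ for all $S\in\mathcal B$, and $U_1^N\le v_h^N(s)$. Now (2) gives (3). ∎

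## C Proof of the Main Theory

### C.1 Proof of Theorem 5.1

**Lemma C.1 (Proof in D.3).** Let $M=(P,u)$ and $M'=(P',u')$ be $b$-close. Fix a coalition $S$, a matching rule on $S$ and a starting point $(h,s)$. Let $W$ and $W'$ be the expectations of $\sum_{l\ge h}\sum_{a\in S}b_l(z_{l,a})$ under $P$ and $P'$. Then:

1. The two laws of the trajectory are within $\min(W,W')$ in total variation.
2. The two expected total utilities differ by at most $G\min(W,W')$.
3. $W\le GW'$ and $W'\le GW$.

Let $W_k$ be the expected total width of episode $k$ under the true dynamics, given the past and $s_1^k$. The inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E\sum_kW_k^2\le nH\Psi\le G\Psi,\qquad\mathbb E\sum_kW_k\le\sqrt{G\Psi K}.\tag{4}$$
Fix an episode with $M\in\mathcal M_k$, so that $M$ and $M'$ are $b^k$-close. Write $\sigma=\sigma_k$.

**Branch 1.** Let $\bar v$ be the coalition values of the inflated market. Apply Lemma C.1(2) to the optimal rule of $S$ in $M$. Its inflated value is its value in $M'$ plus $GW'$, so $\bar v_h^S\ge v_h^S$ for every $S\subseteq N$. Hence $\mathrm{SI}(v_h,p_h)=0$.

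Now let $W,W'$ refer to $\sigma$ started at $(h,s)$. We have $p_h^N=\bar v_h^N=V_h^\sigma(M')+GW'$. Lemmas 4.1 and C.1 give
$$\|U_h-p_h\|_1\le W+|V_h^\sigma(P,u')-V_h^\sigma(P',u')|+GW'\le(1+nH+G^2)W\le2G^2W.$$
Apply (S1), take expectations and sum over $h$. This gives $D(\pi_k;s_1^k)\le2G^2HW_k$. The welfare loss is at most $\bar v_1^N-V_1^\sigma(M)\le(G+G^2)W_k\le 2G^2W_k$.

**Branch 2.** Here $W_k\ge\xi/G$ by Lemma C.1(3). Since $U_h\ge0$, (S3) gives
$$D(\pi_k;s_1^k)\le GH\le G^3HW_k^2/\xi^2.$$

**Branch 3.** Here $\Omega_1(s_1^k)\le\xi$. Consequently every rule satisfies $\mathbb E_{P'}\Omega_h(s_h)\le\xi$, and its trajectory laws under $P$ and $P'$ are within $\xi$ in total variation.

Fix $(h,s)$ and a packing $\mathcal F$. For each $S\in\mathcal F$, take its optimal rule in whichever of $M,M'$ gives it the larger value. By Lemma C.1(2), $|v_h^S-v_h'^S|$ is at most $G$ times the expected width of this rule under $P'$. These rules can be run side by side, with all other agents single. Therefore
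$$\sum_{S\in\mathcal F}|v_h^S(s)-v_h'^S(s)|\le G\,\Omega_h(s).\tag{5}$$
Lemmas 4.1 and C.1 also give $\|U_h-p_h\|_1\le W+nHW'\le2G\Omega_h$. By (S1), (S2) and (5),
$$\mathrm{SI}(v_h,U_h)\le\ell\big(v_h',V_h^\sigma(M')\big)+3G\Omega_h.$$
The right side lies in $[0,3G^2]$. Summing over $h$ and changing measure from $P$ to $P'$ yields
$$D(\pi_k;s_1^k)\le\Phi_{M'}(\sigma)+3GH\xi+3G^2H\xi.$$

Let $\tilde\pi$ be any policy, with rule $\tilde\sigma$. Its payoffs sum to $V_h^{\tilde\sigma}(M)$, so $D(\tilde\pi;s_1^k)\ge\Phi_M(\tilde\sigma)$. By (5) and Lemma C.1(2), the step-$h$ terms of $\Phi_M(\tilde\sigma)$ and $\Phi_{M'}(\tilde\sigma)$ differ pointwise by at most $2G\Omega_h$. They lie in $[0,G]$, so
$$D(\tilde\pi;s_1^k)\ge\Phi_{M'}(\tilde\sigma)-3GH\xi\ge\Phi_{M'}(\sigma)-3GH\xi.$$
Since $G\ge2$, the regret of the episode is at most $6G^2H\xi$.

**Episodes with $M\notin\mathcal M_k$.** We use Lemma 4.1 and (S1)–(S3). In Branch 1, $p_h\ge0$ and $p_h^N\le nH(1+G)$, so each step's instability is at most $nH(G+3)$. In Branch 2 it is at most $nH$. In Branch 3, $\mathrm{SI}(v_h,p_h)\le2nH$ and $\|U_h-p_h\|_1\le2nH$. In every case $D\le2G^2H$, and the welfare loss is at most $nH$. The expected number of such episodes is at most one.

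**Conclusion.** If $P$ is $H$-balanced and $M\in\mathcal M_k$, then $M$ itself passes the test of Branch 1, by Proposition 4.2(b). So (4) gives (a). In general,
$$\mathbb ER(K)\le2G^2H(1+\sqrt{G\Psi K})+G^4H\Psi/\xi^2+6G^2H\xi K,$$
which is (b). ∎

**Remark C.2 (Transfers paid in advance).** Algorithm 1 may replace $p_{h+1}(s')$ in (1) by its mean under $P'$. The transfers then depend only on $(s,X)$, as in Min et al. (2022). All targets satisfy $\|p_h\|_1\le G^2$. In Branch 3 this holds because the negative parts of $p_h$ sum to at most $\mathrm{SI}(v_h',p_h)\le nH$. Each step's expected transfer vector therefore moves, in $\ell_1$, by at most $4G^2$ times the one-step total variation distance. The regret bounds grow by at most $4G^2H(H+\sqrt{G\Psi K})$.

### C.2 Proof of Theorem 5.2

We may take $L$ to be the smallest horizon at which $P$ is unbalanced. By Proposition 4.2(b), there are utilities $u^0$ with horizon $L$, whose coalition values we call $v^0$, that violate (3). By the minimality of $L$, (3) holds at all steps $h\ge2$. So it fails at some $(1,s_1)$. Define the affine function
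$$f(\lambda)=\gamma\sum_S\lambda_Sv_1^{0,S}(s_1)-v_1^{0,N}(s_1).$$
It is positive at some vertex of $\Lambda$.

**Step 1: Moving to the boundary of existence.** Take a spanning forest $F$ of maximum degree $\Delta$. Divide its edges into $\Delta$ classes of disjoint edges, and assign the classes to steps $L+1,\dots,L+\Delta$. At the step assigned to an edge $m$, each endpoint receives $2\eta$ if the two are matched to each other and $\eta$ otherwise. All other utilities after step $L$ are zero.

These utilities do not depend on the state. So, until its step has passed, the edge $m$ adds $\eta g_m^S$ to the value of $S$, where
$$g_m^S=|S\cap m|+2\cdot\mathbf 1[m\subseteq S].$$
For $\lambda\in\Lambda$,
$$\sum_S\lambda_Sg_m^S=2+2\sum_{S\supseteq m}\lambda_S\le4=g_m^N.\tag{6}$$
The inequality is strict if a set in the support of $\lambda$ splits $m$. Put $r(\lambda)=\sum_{m\in F}(4-\gamma\sum_S\lambda_Sg_m^S)\ge0$. In the extended market, $f$ is replaced by $f-\eta r$.

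We claim that if $f(\lambda)>0$, then a set in the support of $\lambda$ splits an edge of $F$. Otherwise every such set is a union of components of $\Gamma$. Coalition values are additive over components, by backward induction. Hence $\sum_S\lambda_Sv_1^{0,S}=v_1^{0,N}$ and $f(\lambda)\le0$, a contradiction.

We may therefore define
$$\eta=\max\{f(\lambda)/r(\lambda):\lambda\text{ is a vertex of }\Lambda,\ f(\lambda)>0\}>0.$$
Let $\lambda^\circ$ attain the maximum. Then $f-\eta r\le0$ on $\Lambda$, with equality at $\lambda^\circ$. Scaling $u^0$ down scales $\eta$ equally, so assume $\eta\le1/2$. By the claim, there are a set $T$ with $\lambda_T^\circ>0$ and an edge $\{a,a'\}\in F$ with $a\in T$ and $a'\notin T$. Let $h^\circ$ be the step assigned to this edge.

**Step 2: A hidden shift.** Fix $0<\varepsilon\le\eta$, and define markets $M^\pm$ by one further change. If $a$ and $a'$ are not matched to each other at step $h^\circ$, then $a$ receives $\eta\pm\varepsilon$ and $a'$ receives $\eta\mp\varepsilon$. At steps $h\le h^\circ$, this adds $\pm\varepsilon\chi^S$ to the value of $S$, where $\chi^S=\mathbf 1[a\in S]-\mathbf 1[a'\in S]$.

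For every $\lambda\in\Lambda$ we have $\sum_S\lambda_S\chi^S=0=\chi^N$. Thus (3) still holds at $(1,s_1)$, with equality attained by $\lambda^\circ$. It also holds at all later steps, by (6) and the corresponding property of $v^0$. By Proposition 4.2(a), both markets have a dynamically stable policy from $s_1$. Their regret is therefore the total instability.

**Step 3: No policy suits both markets.** Fix a policy, and let $q$ be the probability that $a$ and $a'$ are not matched to each other at step $h^\circ$. It is the same in both markets. Let $E_S^\pm=\gamma v_1^S(s_1)-U_1^S(s_1)$ be the excess of $S$ in $M^\pm$, and let $\zeta^\pm$ be the instability at step 1. Then $E_S^\pm\le\zeta^\pm$ for $S\in\mathcal B$, and
$$\sum_S\lambda_S^\circ E_S^\pm=v_1^N(s_1)-U_1^N(s_1)\ge2\eta q\ge0.\tag{7}$$
Since $\sum_S\lambda_S^\circ\le n$, this gives $\zeta^\pm\ge2\eta q/n$. Isolating the term of $T$ gives $\lambda_T^\circ E_T^\pm\ge-n\zeta^\pm$, and so $|E_T^\pm|\le n\zeta^\pm/\lambda_T^\circ$.

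The expected transfers are equal in the two markets, so $E_T^+-E_T^-=2\gamma\varepsilon-2\varepsilon q$. Using $2\varepsilon q\le n\zeta^+$, we get
$$\zeta^++\zeta^-\ge c_1\varepsilon,\qquad c_1=\gamma\lambda_T^\circ/n.\tag{8}$$

**Step 4: Information is costly.** Let $Q$ be the expected number of episodes under $M^+$ in which $a$ and $a'$ do not meet at step $h^\circ$. Only these episodes distinguish the markets. Each contains two Gaussian observations whose means differ by $2\varepsilon$ between the markets. By the chain rule, the relative entropy between the laws of the whole interaction is $4\varepsilon^2Q$.

Apply Lemma E.1 to the event $\sum_k\zeta^+(\pi_k)\ge c_1\varepsilon K/2$. Off this event, (8) gives $\sum_k\zeta^-(\pi_k)\ge c_1\varepsilon K/2$. Hence
$$\mathbb E^+R(K)+\mathbb E^-R(K)\ge\tfrac14c_1\varepsilon K\,e^{-4\varepsilon^2Q}.\tag{9}$$
By (7), we also have $\mathbb E^+R(K)\ge2\eta Q/n$ and $\mathbb E^+R^{\rm sw}(K)\ge2\eta Q$.

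Take $\varepsilon=\eta K^{-1/3}$. If $Q\ge K^{2/3}$, then $\mathbb E^+R(K)\ge2\eta K^{2/3}/n$. Otherwise $4\varepsilon^2Q\le1$, and (9) gives the first claim. For the second claim, take $\varepsilon=\eta/\sqrt\rho$. Then $Q\le\rho/(2\eta)$, so again $4\varepsilon^2Q\le1$ and (9) applies. ∎

**Remark C.3 (The square-root lower bound).** Let $\gamma=1$, and let an edge $\{a,a'\}$ belong to $\mathcal B$. At step $H$, give each endpoint $\frac12\pm\varepsilon$ if they meet and $\frac12$ otherwise. Let all other utilities be zero. Making the efficient choice with no transfers is stable. Summing excesses over an efficient partition shows that $D$ is at least $2\varepsilon$ times the probability of the inefficient choice. Thus $D^++D^-\ge2\varepsilon$ for every policy. The relative entropy is at most $4\varepsilon^2K$, so Lemma E.1 with $\varepsilon=1/(2\sqrt K)$ gives regret $\Omega(\sqrt K)$ for any $P$.

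### C.3 Proof of Theorem 5.4

Disjoint coalitions can run their optimal rules side by side, so $\nu(v_h)\le v_h^N$. If $\gamma\kappa\le1$, then $\gamma\nu^*(v_h)\le\nu(v_h)$, and (3) follows.

Conversely, choose $w\in[0,1]^{\mathcal B}$ with $\gamma\nu^*(w)>\nu(w)$. Use one context and the actions $\Upsilon=\mathcal B\times N$. The individual states are *new*, *out*, and the pairs $(S,t)$ with $S\in\mathcal B$ and $0\le t\le n$. The state $(S,t)$ means holding $t$ tokens labeled $S$. The transitions under action $(S,a)$ are as follows.

- A new member of the unit moves to $(S,1)$ if it belongs to $S$, and to *out* otherwise.
- If the unit is $\{a,a'\}$ with states $(T,t)$ and $(T,t')$, they move to $(T,\min(t+t',n))$ and $(T,0)$.
- All other states stay unchanged.

Start with all agents new. The only nonzero utility is $w^S$, paid at step $n+1$ to an agent in state $(S,|S|)$.

A coalition $S\in\mathcal B$ can create its tokens at step 1 and gather them along a spanning tree in $|S|-1$ further steps. So $v_1^S\ge w^S$. On the other hand, each agent creates at most one token, and the reward for $S$ requires a token created by each member of $S$. The rewarded sets are thus disjoint, and each is rewarded once. Hence $v_1^N\le\nu(w)<\gamma\nu^*(v_1)$, which violates (3). ∎

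### C.4 Proof of Theorem 5.5

**Inert dynamics.** The law of the states does not depend on the rule. So $v_h^S$ is the expected sum, over steps $l\ge h$, of the best one-step matching value of $S$. Let $\tilde p_l(s)$ be an optimal dual vector of the one-step assignment problem, in which each unit uses its best action. Then $\tilde p_l^S(s)$ is at least the best one-step value of any $S$, with equality for $S=N$. Hence $\mathbb E[\sum_{l\ge h}\tilde p_l(s_l)\mid s_h=s]$ is a stabilizing vector, and (3) holds.

**Other dynamics.** We turn the effect of a match into a complementarity. We then use the classical conflict between a buyer who wants both of two goods and a buyer who wants either (compare Gul and Stacchetti, 1999).

Fix a context, a state $x$ on side $I$, a state $y$ on side $J$, and actions $e,e_I,e_J$. Let $\mu$ be the law of the next states when two such agents meet with action $e$. Let $\alpha_I$ and $\alpha_J$ be their laws when single, with actions $e_I$ and $e_J$. If $\mu=\alpha_I\otimes\alpha_J$ for all these choices, then $P$ is inert. So fix choices with $\mu\ne\alpha_I\otimes\alpha_J$.

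Let $\mu_I,\mu_J$ be the marginals of $\mu$. We cannot have both $\mu=\mu_I\otimes\alpha_J$ and $\mu=\alpha_I\otimes\mu_J$. By the symmetry of the sides, assume $\mu\ne\mu':=\mu_I\otimes\alpha_J$. Choose $A\subseteq\mathcal X^2$ with $\mu(A)=\theta$ and $\mu'(A)=\theta+\delta$, where $\delta\ne0$.

Start in the chosen context, with $i_0,i_1,i_2\in I$ in state $x$ and $j_1,j_2,k_1,k_2\in J$ in state $y$. For $\gamma=1$, adding a constant to all utilities does not affect (3). We may therefore specify arbitrary real totals for the units. At step 1, for $t=1,2$, they are:

| Unit | Total utility |
|---|---|
| $\{i_t,j_t\}$ with action $e$ | $0$ |
| $\{i_t,k_t\}$ with action $e$ | $-\theta\delta$ |
| $\{i_0,k_t\}$ | $\delta^2$ |
| a single agent other than $i_1,i_2$, with action $e_J$ if on side $J$ | $0$ |
| anything else | $-10$ |

At step 2, the unit $\{i_t,j_t\}$ has total $Y_t=\mathbf 1[(x_{i_t},x_{j_t})\in A]$. The unit $\{i_1,j_2\}$ has total $1$, and all other units have total $0$.

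Let $R=\{i_1,i_2,j_1,j_2\}$, and consider a coalition containing $R$. Its best step-2 value is
$$\max(Y_1+Y_2,1)=1+Y_1Y_2.$$
A unit worth $-10$ makes its overall total negative, so an optimal rule uses none. Thus at step 1, $i_t$ meets either $j_t$ or $k_t$. Write $\omega_t=0$ in the first case and $\omega_t=1$ in the second. When $\omega_t=1$, agent $j_t$ is single, and the next states of $(i_t,j_t)$ have law $\mu'$. So $Y_1,Y_2$ are independent with means $\theta+\delta\omega_t$. Apart from the unit of $i_0$, the expected total is
$$-\theta\delta(\omega_1+\omega_2)+1+(\theta+\delta\omega_1)(\theta+\delta\omega_2)=1+\theta^2+\delta^2\omega_1\omega_2.$$
Agent $i_0$ can add $\delta^2$ only if $\omega_1\omega_2=0$. Therefore
$$v_1^N=v_1^{R\cup\{k_1,k_2\}}=1+\theta^2+\delta^2,\qquad v_1^R=1+\theta^2,\qquad v_1^{\{i_0,k_t\}}=\delta^2.$$
Put weight $\frac12$ on each of $R\cup\{k_1,k_2\}$, $R$, $\{i_0,k_1\}$ and $\{i_0,k_2\}$, and weight 1 on each remaining agent. This fractional partition has value $1+\theta^2+\frac32\delta^2>v_1^N$. So $P$ is not 2-balanced. The regret statements follow from Theorems 5.1 and 5.2 and Remark C.3. ∎

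### C.5 Proof of Theorem 6.2

**Lemma C.4 (Proof in D.4).** For each episode, with probability at least $1-1/K$, the vectors $\hat\theta_h^I-\theta_h^I$, $\hat\theta_h^J-\theta_h^J$ and $\hat w_h^S-\int\bar v_{h+1}^S\,d\mu$ have $\Sigma_h$-norm at most $\beta$, for all $h$ and $S$.

This event is determined before the episode starts. Suppose it holds. Let $u_h^S$ be the total utility of $S$ under a given option. Before truncation, $\bar Q_h^S$ exceeds $u_h^S+\mathbb E\bar v_{h+1}^S$ by an amount in $[0,6\beta\|\phi\|_{\Sigma_h^{-1}}]$. Backward induction gives $\bar v_h^S\ge v_h^S$, so $\mathrm{SI}(v_h,p_h)=0$.

Let $\omega_h(s)$ be the largest value of $\|\phi\|_{\Sigma_h^{-1}}$ among the blocks of the chosen partition $\mathcal F$. Each utility estimate has error at most $\beta\omega_h(s)$. Since $\nu^*=\nu$, we get
$$p_h^N(s)=\sum_{S\in\mathcal F}\bar v_h^S(s)\le\hat u_h^N+\mathbb E\sum_{S\in\mathcal F}\bar v_{h+1}^S(s')+7n\beta\omega_h(s).$$
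The vector $p_{h+1}(s')$ is dual feasible, so the last sum is at most $p_{h+1}^N(s')$. Iterating yields
$$p_h^N\le V_h^\sigma(P,\hat u)+7n\beta\,\mathbb E\sum_{l\ge h}\omega_l.$$
Lemma 4.1 now gives $\sum_a(p_{h,a}-U_{h,a})^+\le8n\beta\,\mathbb E\sum_{l\ge h}\omega_l$. By (S1),
$$D(\pi_k;s_1^k)\le8n\beta H\,\mathbb E^{\pi_k}\sum_h\omega_h(s_h).$$

The stored feature attains $\omega_h$. So for each $h$, Lemma E.2 bounds the sum of the realized values of $\omega_h$ over episodes by $\sqrt{2dK\log(1+K)}$.

If the event of Lemma C.4 fails, we still have $p_h\ge0$ and $p_h^N\le2nH$. Lemma 4.1, (S1) and (S3) then give $D\le4nH^2$. Altogether,
$$\mathbb E\sum_kD(\pi_k;s_1^k)\le8n\beta H^2\sqrt{2dK\log(1+K)}+4nH^2.\qquad∎$$

## D Proof of Lemmas

### D.1 Proof of Lemma 4.1

Along every trajectory, $\sum_{l\ge h}t_{l,a}=p_{h,a}(s)-\sum_{l\ge h}\hat u_{l,a}$. Summing over agents gives $\sum_{l\ge h}t_l^N=p_h^N(s)-\sum_{l\ge h}\hat u_l^N$. Substitute both identities into the definition of $U_{h,a}$. ∎

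### D.2 Proof of Lemma 4.4

Let $Y=|\mathcal C||\mathcal X|^2$ and $\beta_0=8(Y+\log(5H|\mathcal Z|K^2))$. Suppose $z$ has occurred $t$ times at step $h$ before episode $k$. Put $b_h^k(z)=\min(1,\sqrt{\beta_0/t})$, with value 1 if $t=0$.

Let $\mathcal M_k$ contain the markets whose utilities and laws of $(C',x_m')$ are within $\frac12\sqrt{\beta_0/t}$ of the empirical ones, at every $(h,z)$ with $t\ge1$. If there are none, let it contain one arbitrary market. Its members are pairwise $b^k$-close.

For fixed $(h,z)$, the successive transitions are independent samples from the true law. Fix $t$ as well. Hoeffding's inequality, applied to at most $2^Y$ events and two utilities, bounds the failure probability by $2^Ye^{-\beta_0/2}+4e^{-\beta_0/8}\le5e^{-\beta_0/8}$. A union bound over $(h,z,t)$ gives $1/K$.

Each $(h,z)$ occurs at most once per episode and involves at most two agents. So we may take $\Psi=2H|\mathcal Z|(1+\beta_0(1+\log K))$. ∎

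### D.3 Proof of Lemma C.1

The one-step law of $(C',x_S')$ is a product over the context and the units. Total variation is subadditive over products and does not increase under marginalization. So the two one-step laws are within $\sum_{a\in S}b_l(z_{l,a})$.

Couple the two processes maximally at each step until they first differ. The probability that they ever differ is at most the expected width accumulated while they agree. This is at most both $W$ and $W'$, which proves (1).

The total utility and the total width of a trajectory lie in $[0,nH]$. By (1), changing the dynamics moves either expectation by at most $nH\min(W,W')$. This proves (3). Changing the utilities, under the dynamics with the smaller expected width, costs a further $\min(W,W')$. This proves (2). ∎

### D.4 Proof of Lemma C.4

The stored block is determined before its outcome is drawn. So the regression noises at each fixed $h$ form martingale difference sequences.

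Lemma E.2 with $\delta=1/(4HK)$ bounds all the utility errors by $O(\sqrt{d\iota})\le\beta$, with probability at least $1-1/(2K)$. On this event,
$$\|\hat\theta_h^I+\hat\theta_h^J+\hat w_h^S\|_2\le L_0:=2\sqrt d+2\beta+2HK.$$
So each $\bar v_h^S$ lies in the class of Lemma E.3 for that $S$, with $B=3\beta$. Write $f=\bar v_{h+1}^S$ and $w=\int f\,d\mu$. Then
$$\hat w_h^S-w=\Sigma_h^{-1}\Big[\sum_{t<k}\phi_h^t\big(f(\tilde y_h^t)-\langle\phi_h^t,w\rangle\big)-w\Big].$$
Apply Lemma E.3 with $\epsilon=1/K$ and $\delta=1/(2n^2HK)$, and take a union bound over $(S,h)$. Since $\|w\|_2\le2H\sqrt d$, the $\Sigma_h$-norm of this error is $O(dH\sqrt{\iota+\log c_0})$. This is at most $\beta$ when $c_0$ is large. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Bretagnolle–Huber; Theorem 14.2 in Lattimore and Szepesvári, 2020).** For probability measures $\mathbb P,\mathbb Q$ and any event $A$,
$$\mathbb P(A)+\mathbb Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$

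In the next two lemmas, $\phi_t\in\mathbb R^d$ is a predictable sequence with $\|\phi_t\|_2\le1$, and $\Sigma_k=\mathrm{Id}+\sum_{t<k}\phi_t\phi_t^\top$.

**Lemma E.2 (Theorem 2 and Lemma 11 in Abbasi-Yadkori et al., 2011).** We have $\sum_{k\le K}\|\phi_k\|^2_{\Sigma_k^{-1}}\le2d\log(1+K)$. Suppose we observe $\langle\phi_t,\theta\rangle$ plus conditionally 1-subgaussian noise. Then with probability at least $1-\delta$, the ridge estimates satisfy, for all $k\le K$,
$$\|\hat\theta_k-\theta\|_{\Sigma_k}\le\sqrt{d\log(1+K)+2\log(1/\delta)}+\|\theta\|_2.$$

**Lemma E.3 (Lemmas D.4 and D.6 in Jin et al., 2020).** Let $y_t$ be an adapted sequence. Let $\mathcal V$ be a class of functions bounded by $2H$, with $\epsilon$-covering number $\mathcal N_\epsilon$ in the supremum norm. With probability at least $1-\delta$, for all $k\le K$ and $f\in\mathcal V$,
$$\Big\|\sum_{t<k}\phi_t\big(f(y_t)-\mathbb E_{t-1}f(y_t)\big)\Big\|^2_{\Sigma_k^{-1}}\le16H^2\Big[\frac d2\log(1+K)+\log\frac{\mathcal N_\epsilon}\delta\Big]+8K^2\epsilon^2.$$
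For a fixed feature map of norm at most one, consider the functions $y\mapsto\max_o(\langle\phi(y,o),w\rangle+B\|\phi(y,o)\|_{\Sigma^{-1}})_{[0,2H]}$ with $\|w\|_2\le L_0$ and $\Sigma\succeq\mathrm{Id}$. This class satisfies
$$\log\mathcal N_\epsilon\le d\log(1+4L_0/\epsilon)+d^2\log(1+8\sqrt d\,B^2/\epsilon^2).$$
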